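\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\boldsymbol{\eta}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
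\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}

\title{NP-Hardness of Agnostically Learning Halfspaces with a Margin\\
by Arbitrary Hypotheses of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an agnostic learner for $\gamma$-margin halfspaces in $d$ dimensions can gain
from being {\em improper}, assuming only NP $\ne$ RP. Earlier NP-hardness results for this problem
apply to hypotheses of a particular form. We show that the form is irrelevant. For {\em every}
hypothesis class of VC dimension $\poly(d,1/\gamma)$, such as circuits or neural networks of any fixed
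polynomial size, it is NP-hard to find a hypothesis in the class with error $\opt_\gamma+\eps$.
Quantitatively, a polynomial-time learner must output $\gamma^{-4+o(1)}/\eps$ bits, whatever its
representation. For halfspaces without a margin, we show that error $\alpha\cdot\opt+\eps$ requires
$d^{2-o(1)}/\alpha$ bits, even for constant $\eps$.
Unless the polynomial hierarchy collapses, these bounds on the output length hold even if the hypothesis
may take unbounded time to evaluate. In that setting the exponent $4$ is optimal, as is the exponent $2$
for constant $\alpha$, and the exponent of $1/\eps$ is optimal within a factor of two.
\end{abstract}

\section{Introduction}

\subsection{Background and Problem Definition}

Let $\D$ be an unknown distribution on $\B_d\times\{\pm1\}$, where $\B_d$ is the Euclidean unit ball.
A classifier $h$ has error $\err^{\D}(h)=\pr_{(\bx,y)\sim\D}[h(\bx)\ne y]$, and we compare it with
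\[
\opt^{\D}_\gamma=\min_{\|\bw\|_2\le1}\pr_{(\bx,y)\sim\D}[\,y\ip{\bw}{\bx}\le\gamma\,].
\]
An {\em $\alpha$-agnostic learner for $\gamma$-margin halfspaces} draws independent samples from $\D$
and, with probability $9/10$, returns $h$ with $\err^{\D}(h)\le\alpha\cdot\opt^{\D}_\gamma+\eps$.
It is {\em efficient} if it runs in time $\poly(d,1/\gamma,1/\eps)$, and {\em proper} if $h$ is a halfspace
$\sign\ip{\bw}{\bx}$. For {\em general halfspaces}, the examples are integer vectors with $b$-bit
coordinates, the benchmark $\opt^{\D}$ is the least error of any halfspace, and efficient means time
$\poly(d,b,1/\eps)$.

Diakonikolas, Kane and Manurangsi~\cite{DKM19} gave nearly matching algorithms and lower bounds for proper
learners, under worst-case complexity assumptions. They also noted that known improper learners are faster
than their lower bound allows. Their results therefore leave open the strategy that is common in practice:
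fix a far richer class, say a neural network with $d^{100}$ parameters, and search it for a classifier as
good as the best halfspace. We ask whether {\em any} choice of class escapes NP-hardness.

To pose the question without reference to a representation, we let the learner output a bit string $\sigma$.
An {\em evaluator}, fixed in advance, turns $\sigma$ and the parameters $d,\gamma,\eps$ into a possibly
randomized classifier $h_\sigma$. The {\em output length} of the learner is the maximum length of $\sigma$.
Except in Theorem~\ref{thm:tight} and its proof, the evaluator computes $h_\sigma(\bx)$ in polynomial time.
It is otherwise arbitrary.

\subsection{Related and Prior Work}

Proper $1$-agnostic learning with a margin was shown to be NP-hard in~\cite{BS00}. In~\cite{DKM19} it was
shown to be W[1]-hard with parameter $1/\gamma$, and NP-hardness was extended to
$\alpha=(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$. For general halfspaces, proper learners cannot achieve
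any constant ratio~\cite{ABSS97}, or even error $0.49$ when $\opt\le0.01$~\cite{GR06,FGKP06}.
Progress beyond proper learning has come one hypothesis class at a time. To our knowledge, the richest
classes for which agnostic learning of halfspaces was known to be NP-hard are polynomial threshold functions
of constant degree~\cite{BGS18} and functions of a constant number of halfspaces~\cite{GS21}.

Fully improper learning is possible in time exponential in $1/\gamma$~\cite{SSS10,BS12}. Polynomial time is
ruled out under cryptographic or average-case assumptions~\cite{FGKP06,SSS10,Dan16,Tie23}. None of these is
known to follow from NP $\ne$ RP. Basing the hardness of learning on NP $\ne$ RP, independently of the
representation, has been a goal since the work of Pitt and Valiant~\cite{PV88}, and Applebaum, Barak and
Xiao~\cite{ABX08} identified barriers to it.

Two earlier results avoid these barriers. The closest to ours is due to Hirahara~\cite{Hir22}. He showed that it
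is NP-hard to distinguish distributions on $\{0,1\}^d$ that are labeled by a program of length $s$ from those that
no program of length $s\cdot d^{1/(\log\log d)^{O(1)}}$ can predict. We borrow his idea of masking the examples
with random keys that a short program cannot store. In our main theorem the target is a single halfspace, and the
hypothesis may be longer than the target by any polynomial factor. Blanc, Koch, Strassle and Tan~\cite{BKST25}
prove NP-hardness for improper learners that use few samples, for a concept class built from an NP verifier.
We allow any polynomial number of samples.

Our reductions start from the minimum distance problem for linear codes. The main theorem needs only its
classical constant-factor hardness~\cite{DMS03,CW12}. The sharp exponents use the recent near-optimal hardness
of Hair and Sahai~\cite{HS26}.

\subsection{Our Contributions}

Our main result is that no hypothesis class of polynomial complexity helps.

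\begin{theorem}\label{thm:main}
Assume NP $\ne$ RP, fix constants $C>0$ and $0<\zeta<1$, and let $V=(d/\gamma)^C(1/\eps)^{1-\zeta}$.
No efficient $1$-agnostic learner for $\gamma$-margin halfspaces has output length at most $V$.
Moreover, no such learner, of any output length, always returns a hypothesis from a class
$\mathcal{H}_{d,\gamma,\eps}$ of VC dimension at most $V$.
\end{theorem}

The theorem covers Boolean circuits of size $d^C$, as well as threshold and ReLU networks of size $d^C$ with any
depth and real weights. The assumption cannot be weakened, since efficient proper learning is possible if
NP $=$ RP. The same proof applies to parities and, under a parameterized assumption, to conjunctions
(Theorem~\ref{thm:other}). Our next result gives the precise dependence on the margin.

\begin{theorem}\label{thm:margin}
Assume NP $\ne$ RP and fix constants $c>0$ and $0<\zeta<1$. No efficient $1$-agnostic learner for
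$\gamma$-margin halfspaces has output length at most $\gamma^{-4+\zeta}/\eps$, even if it only has to work
for $d\le\gamma^{-2}$ and $\eps=1/\lceil\gamma^{-c}\rceil$.
\end{theorem}

In our hard instances a good halfspace can be written down with $O(\gamma^{-2})$ bits, while for small $c$ a
whole training set takes about $\gamma^{-4}$ bits. So an efficient learner can do little better than copy its data.
For general halfspaces we obtain a bound of this kind for large approximation ratios as well.

\begin{theorem}\label{thm:alpha}
Assume NP $\ne$ RP and fix constants $0\le a<1$ and $\zeta>0$. For $\alpha=O(d^a)$, no efficient
$\alpha$-agnostic learner for general halfspaces has output length at most $d^{2-a-\zeta}$, even if it only has
to work for $\eps=1/10$ and $b\le d^{\zeta}$.
\end{theorem}

Theorem~\ref{thm:alpha-red} gives a stronger statement, which also excludes error $1/2-d^{-\Omega(1)}$ when
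$\opt\le d^{-\Omega(1)}$. Finally, we show how far lower bounds on the output length alone can go.

\begin{theorem}\label{thm:tight}
Allow arbitrary, possibly inefficient, evaluators, and require success probability $1-\eps$.
Unless the polynomial hierarchy collapses, the lower bounds on the output length in
Theorems~\ref{thm:main}--\ref{thm:alpha} remain true. On the other hand, there are efficient $1$-agnostic learners
with output length $\tilde O(d/(\gamma\eps)^2)$ for $\gamma$-margin halfspaces and $\tilde O(d^2b/\eps^2)$ for
general halfspaces.
\end{theorem}

In this model the optimal output length for $d\le\gamma^{-2}$ thus lies between $\gamma^{-4+o(1)}/\eps$ and
$\tilde O(\gamma^{-4}/\eps^2)$. We do not prove that fully improper learning is NP-hard: a learner whose
hypothesis is as large as its training set is not ruled out. Theorem~\ref{thm:tight} indicates that ruling it out
requires an argument that uses the running time of the evaluator.

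\subsection{Our Techniques}

\paragraph{Overview of the Case $\alpha=1$.}
Given a binary code, we hide a label in a random dual codeword plus noise. Samplers of this kind appear
in Alekhnovich's cryptosystem~\cite{Ale03} and in the witness encryption scheme of~\cite{BIOW20}. The parities
that correlate with the label are codewords, and the correlation decays exponentially with the weight.
If the code has a light word, a majority vote over its support predicts the label with noticeable advantage.
If it has none, all parities fail. This is not yet enough, because a short program that knows the code might
still decode the label.

We therefore translate the distribution by a random pad. If all parities have correlation at most $2^{-r}$,
then any {\em fixed} function has a tiny advantage for all but a $2^{-r}$ fraction of the pads. This calculation
is familiar from entropically secure encryption~\cite{RW02,DS05}. In effect, a hypothesis gains nothing on a
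translate unless it spends about $r$ bits on the pad.

The key step is to mix $L$ independent translates and compare two rates of decay. Without a light codeword, an
$S$-bit hypothesis can pay for $S/r$ pads, so its advantage is about $S/(rL)$. With a light codeword, a pad only
changes the {\em sign} of the advantage of the majority vote. These signs add up like a random walk and leave an
advantage proportional to $1/\sqrt L$. Once $L$ is sufficiently larger than $S^2$, the halfspace in the second
case beats every $S$-bit hypothesis in the first. Neither the dimension nor the margin depends on $L$.
The soundness argument counts hypotheses, which is why the barriers of~\cite{ABX08} for unrestricted learners
do not apply.

\paragraph{Overview of the Case $\alpha>1$.}
To make the halfspace almost always correct, we work over the integers, where a light codeword cancels the dual
codeword exactly. Two difficulties appear. The numbers must have few bits, which we arrange by taking a tensor
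power of the code. In addition, some Fourier coefficients at low frequencies are no longer small enough. We show
that they all belong to a part of the distribution that has small total mass.

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\be^i$ for the $i$-th standard basis vector, $|\bz|$ for the number of nonzero
entries of $\bz$, and $\tn{t}$ for the distance from $t\in\R$ to the nearest integer. Logarithms are binary.
We identify a randomized classifier with its mean, a function $h$ into $[-1,1]$, and set
$\cor_{\D}(h)=\E_{(\bx,y)\sim\D}[y\,h(\bx)]=1-2\,\err^{\D}(h)$.

For a real function $\nu$ on a finite abelian group $G$ and a character $\chi$, let
$\|\nu\|_1=\sum_{\bp}|\nu(\bp)|$ and $\hat\nu(\chi)=\sum_{\bp}\nu(\bp)\chi(\bp)$.
For an integer matrix $\bH$, let $\dist(\bH)$ be the least weight of a nonzero vector in its kernel over $\F_2$,
or $\infty$ if there is none.

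Throughout, $\phi$ is a 3-CNF formula. All constants are taken to be rational, and $\phi$ is assumed to be
sufficiently long in terms of them. A reduction specifies a distribution by a circuit that samples from it.
We ignore the exponentially small error of simulating uniform choices with fair coins.

\section{Hardness of $1$-Agnostic Learning with Arbitrary Hypotheses}\label{sec:exact}

Theorems~\ref{thm:main} and~\ref{thm:margin} both follow from reductions of the following kind.

\begin{definition}\label{def:gap}
An {\em $S$-gap reduction} is a randomized polynomial-time algorithm that maps $\phi$ to a distribution $\D$ on
$X\times\{\pm1\}$, where $X\subseteq\B_d$ has at most $2^d$ points. The set $X$ and the parameters
$d,1/\gamma,1/\eps,S\le\poly(|\phi|)$ depend only on $\phi$, and $\eps\le0.01$. We require:
\begin{itemize}
\item (Completeness) If $\phi$ is satisfiable, then $\opt^{\D}_\gamma\le1/2$ always, and
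$\opt^{\D}_\gamma\le1/2-8\eps$ with probability at least $0.99$.
\item (Soundness) If $\phi$ is unsatisfiable and $\cF$ is any family of at most $2^S$ functions $X\to[-1,1]$,
then with probability at least $1-\eps$ every $h\in\cF$ has $|\cor_{\D}(h)|\le\eps$.
\end{itemize}
The family $\cF$ may depend on $\phi$, but not on the coins of the reduction.
\end{definition}

\begin{theorem}\label{thm:gap}
\begin{enumerate}
\item[(i)] For every integer $c\ge6$ there is an $S$-gap reduction with $d=2n$, $d/\gamma\le n^3$,
$\eps=n^{-c-4}$ and $S=n^{c-4}$, for some $n\ge|\phi|$.
\item[(ii)] For all $c>0$ and $0<\zeta<1$ there is an $S$-gap reduction with $d\le\gamma^{-2}$,
$\eps=1/\lceil\gamma^{-c}\rceil$ and $S=2\gamma^{-4+\zeta}/\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:margin}]
Suppose that a learner as in Theorem~\ref{thm:main} exists. Use part (i) with $\zeta(c+4)\ge3C+10$, so that
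$V\le n^{3C+(c+4)(1-\zeta)}\le n^{c-6}$. There are fewer than $2^{V+1}$ strings of length at most $V$.
By the Sauer--Shelah lemma, a class of VC dimension at most $V$ has at most $(|X|+1)^V\le2^{(d+1)V}$
restrictions to $X$. In both cases the possible outputs form a family $\cF$ of at most $2^S$ functions on $X$.
For a learner as in Theorem~\ref{thm:margin}, the same holds with part (ii).

Run the reduction, run the learner on $\D$, and estimate $\cor_{\D}(h)$ for its output $h$ to within $\eps$,
with confidence $0.99$, from $O(1/\eps^2)$ new samples. Accept if the estimate exceeds $3\eps$.
If $\phi$ is satisfiable, then with probability at least $0.89$ we have $\err^{\D}(h)\le1/2-7\eps$, so we accept
with probability at least $0.88$. Otherwise we accept with probability at most $0.02$.
Hence NP $\subseteq$ BPP, which implies NP $=$ RP.
\end{proof}

\subsection{Hardness of the Minimum Distance Problem}

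We use two known results.

\begin{theorem}[\cite{DMS03,CW12}]\label{thm:cw}
For every constant $g\ge1$ there is a deterministic polynomial-time algorithm that maps $\phi$ to a binary matrix
$\bH$ and a positive integer $R$, such that $\dist(\bH)\le R$ if $\phi$ is satisfiable and $\dist(\bH)>gR$ otherwise.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.6]{HS26}}]\label{thm:hs}
For every constant $0<\delta<1$ there is a deterministic polynomial-time algorithm that maps $\phi$ to one integer
matrix $\bH$ with $n$ columns and one positive integer $R$, such that the following holds over every field.
If $\phi$ is satisfiable, the kernel of $\bH$ contains a nonzero vector of weight at most $R$. Otherwise every
nonzero vector in the kernel has weight more than $n^{1-\delta}R$.
\end{theorem}

We need a version of Theorem~\ref{thm:hs} in which the numbers are short and the soundness tolerates
small errors. This section uses only its statements about $\dist(\bH)$. The others are for Section~\ref{sec:alpha}.

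\begin{lemma}\label{lem:codes}
For every constant $0<\delta<1$ there is a deterministic polynomial-time algorithm that maps $\phi$ to a matrix
$\bH\in\Z^{m\times n}$, with $n\ge|\phi|$, $m\le n^2$ and entries of magnitude at most
$B=2^{\lceil n^\delta\rceil}$, such that:
\begin{itemize}
\item (Completeness) If $\phi$ is satisfiable, then $\dist(\bH)\le n^\delta$, and there is a nonzero
$\bz\in\Z^n$ with $\bH\bz=0$, $|\bz|\le n^\delta$ and $\|\bz\|_\infty\le B$.
\item (Soundness) Suppose that $\phi$ is unsatisfiable. Let $\xi\ge0$ and $\bs\in\R^n$ be such that
$\tn{(\bH\bs)_j}\le\xi$ for all $j$, and $\tn{\bs_l}>\xi$ for fewer than $n^{1-\delta}$ indices $l$.
Then $\tn{\bs_l}\le B\xi$ for all $l$. In particular, $\dist(\bH)\ge n^{1-\delta}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bH_0$, with $n_0$ columns, and $R_0$ be given by Theorem~\ref{thm:hs}. If $R_0\ge n_0^\delta$, then $\phi$ is
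satisfiable exactly when $\bH_0$ has a nonzero kernel over $\F_2$. We test this and replace $\bH_0$ by the
$2\times2$ zero or identity matrix accordingly. So we may assume that $n_0\ge2$ and that the following holds over
every field. For satisfiable $\phi$ there is a nonzero kernel vector of weight at most $n_0^\delta$.
For unsatisfiable $\phi$, any set of at most $K_0=n_0^{1-\delta}$ columns is independent.

Let $\beta\ge|\phi|$ be a sufficiently large polynomial in $|\phi|$. In particular, $\bH_0$ has at most $\beta$ rows
and entries of magnitude at most $2^\beta$. Let $t$ be the least integer with $n_0^t\ge\beta^{2/\delta}$, and let
$n=n_0^t$. Then $n\le\poly(|\phi|)$, $t\le\beta$ and $2^{\beta t}\le B$. We index coordinates by $[n_0]^t$ and let $\bH$
apply $\bH_0$ to every axis-parallel line. It has at most $\beta^2n\le n^2$ rows.

For completeness, Cramer's rule gives a nonzero integer kernel vector of $\bH_0$ with weight at most $n_0^\delta$ and
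entries of magnitude at most $2^\beta$. Take $\bz$ to be its $t$-th tensor power. The tensor power of a kernel
vector over $\F_2$ similarly shows that $\dist(\bH)\le n^\delta$.

For soundness, we show by induction on $t$ that if fewer than $K_0^t$ coordinates have $\tn{\bs_l}>\xi$, then all
have $\tn{\bs_l}\le2^{\beta t}\xi$. For $t=1$, let $T$ be the set of these coordinates and let $\bH_T$ consist of the
corresponding columns of $\bH_0$. This matrix has full column rank modulo every prime, so all its invariant
factors equal $1$, and it has an integer left inverse $\bL$. A solvable linear Diophantine system has a solution
of polynomial bit length~\cite[Chapter 5]{Sch86}, so we may take $\bL$ to have polynomial bit length. The identity
$\bs_T=\bL(\bH_0\bs)-\bL\bH_{T^c}\bs_{T^c}$ writes each coordinate in $T$ as an integer combination of numbers
within $\xi$ of an integer. This gives the bound $2^\beta\xi$.

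For $t>1$, cut $\bs$ into $n_0$ slices along the first axis. Fewer than $K_0$ slices contain $K_0^{t-1}$ or more
coordinates with $\tn{\bs_l}>\xi$. By induction, all coordinates in the other slices satisfy
$\tn{\bs_l}\le\xi'=2^{\beta(t-1)}\xi$. Now apply the case $t=1$, with $\xi'$ in place of $\xi$, to each line along the
first axis. The last assertion of the lemma is the case $\xi=0$ and $\bs\in\{0,1/2\}^n$.
\end{proof}

\subsection{Mixtures of Random Translates}

The next lemma turns a bound on characters into a bound on all short hypotheses.
Let $\cE$ be a distribution on $G\times\{\pm1\}$, where $G$ is a finite abelian group, and let
$\nu(\bp)=\cE(\bp,1)-\cE(\bp,-1)$. We call $\cE$ {\em $(r,\lambda)$-flat} if $\nu=\nu_0+\nu_1$, where
$\|\nu_0\|_1\le\lambda$ and $|\hat\nu_1(\chi)|\le2^{-r}$ for every character $\chi$.

\begin{lemma}\label{lem:translates}
Let $\cE_1,\dots,\cE_L$ be $(r,\lambda)$-flat, where $2\le L\le2^{r/2}$. Let $\cF$ be a family of at most $2^S$
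functions $[L]\times G\to[-1,1]$, and let $\ba_1,\dots,\ba_L\in G$ be independent and uniform.
With probability at least $1-2^{-S}$, every $f\in\cF$ satisfies
\[
\Big|\frac1L\sum_{j=1}^L\E_{(\bp,y)\sim\cE_j}\big[y\,f(j,\bp+\ba_j)\big]\Big|\le\lambda+\frac{1+4S/r}{L}.
\]
\end{lemma}

\begin{proof}
Fix $f$ and $j$, let $\nu_0+\nu_1$ be the decomposition for $\cE_j$, and put
$Z_j=\sum_{\bp}\nu_1(\bp)f(j,\bp+\ba_j)$. Expand $f(j,\cdot)=\sum_\chi c_\chi\chi$, where $\sum_\chi|c_\chi|^2\le1$.
Then $Z_j=\sum_\chi c_\chi\hat\nu_1(\chi)\chi(\ba_j)$, so $\E[Z_j^2]\le2^{-2r}$ by orthogonality.
Call $j$ {\em lucky} for $f$ if $|Z_j|>2^{-r/2}$. By Markov's inequality this has probability at most $2^{-r}$, and
these events are independent for different $j$.

Let $u=\lfloor4S/r\rfloor+1$. The probability that $f$ has $u$ or more lucky indices is at most
$L^u2^{-ru}\le2^{-ru/2}\le2^{-2S}$. So with probability at least $1-2^{-S}$, each $f\in\cF$ has at most $4S/r$
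lucky indices. A lucky index contributes at most $1$ in absolute value to the sum. Any other index contributes at
most $\lambda+2^{-r/2}\le\lambda+1/L$.
\end{proof}

\subsection{Reduction from Minimum Distance}

\begin{lemma}\label{lem:red}
There is a randomized algorithm that takes $\bH\in\F_2^{m\times n}$ with $n\ge2$, positive integers $R\le n$ and $k$,
and a dyadic rational $0<\theta<1$. It runs in time polynomial in $k$ and the input length, and outputs a
distribution $\D$ on $X\times\{\pm1\}$, where $X\subseteq\B_{2n}$ is a fixed set of $n2^n$ points.
With $\gamma=1/(10R\lceil\sqrt n\rceil)$, the following hold.
\begin{itemize}
\item (Completeness) If $\dist(\bH)\le R$, then $\opt^{\D}_\gamma\le1/2$ always, and with probability at least
$1-25/n$,
\[
\opt^{\D}_\gamma\le\frac12-\frac{\theta^R}{30\sqrt{Rk}}.
\]
\item (Soundness) Suppose that $\dist(\bH)\ge K$ and that $r=K\log(1/\theta)$ is at least $2\log(nk)$. For any family
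$\cF$ of at most $2^S$ functions $X\to[-1,1]$, with probability at least $1-2^{-S}$ every $h\in\cF$ has
\[
|\cor_{\D}(h)|\le\frac{1+4S/r}{nk}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $\bv\in\F_2^n$, define a distribution $\cE_{\bv}$ on $\F_2^n\times\{\pm1\}$ as follows. Draw $b\in\F_2$ and
$\bu\in\F_2^m$ uniformly, and draw $\bn\in\F_2^n$ with independent coordinates, each equal to $1$ with probability
$(1-\theta)/2$. Output
\[
\bp=b\bv+\bH^T\bu+\bn,\qquad y=(-1)^b.
\]
By independence, for every $\bs\in\F_2^n$,
\begin{equation}\label{eq:fourier}
\E\big[y(-1)^{\ip{\bs}{\bp}}\big]=\one[\ip{\bs}{\bv}=1]\cdot\one[\bH\bs=0]\cdot\theta^{|\bs|}.
\end{equation}

The reduction chooses independent uniform vectors $\bv_{ij},\ba_{ij}\in\F_2^n$ for all $i\in[n]$ and $j\in[k]$.
We call $i$ the {\em group} of the pair $(i,j)$. Let $N=\lceil\sqrt n\rceil$. To sample from $\D$:
\begin{enumerate}
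\item Draw $(i,j)$ uniformly, and draw $(\bp,y)$ from $\cE_{\bv_{ij}}$.
\item Let $\bq=\bp+\ba_{ij}$, regarded as a vector in $\{0,1\}^n$.
\item Output $\bx=\big(\bq/(2N),\ \be^i/2\big)\in\B_{2n}$ with label $y$.
\end{enumerate}

\paragraph{Soundness.}
If \eqref{eq:fourier} is nonzero, then $\bs$ is a nonzero kernel vector, and the value is at most
$\theta^K=2^{-r}$. So every $\cE_{\bv}$ is $(r,0)$-flat. Condition on the vectors $\bv_{ij}$, regard each $h\in\cF$ as a
function of $(i,j)$ and $\bq$, and apply Lemma~\ref{lem:translates} with $L=nk$.

\paragraph{Completeness.}
Let $\bz$ be a nonzero kernel vector of minimum weight $w\le R$, and let $T$ be its support. Consider any function
$f(\bq)=\sum_{\bs}c_{\bs}(f)(-1)^{\ip{\bs}{\bq}}$ that depends only on the coordinates in $T$. By minimality, $\bz$ is the
only nonzero kernel vector supported in $T$. Hence \eqref{eq:fourier} gives, for each group $i$,
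\begin{equation}\label{eq:group}
\E[\,y f(\bq)\mid i\,]=c_{\bz}(f)\,\theta^{w}\,W_i,\qquad\text{where}\quad
W_i=\frac1k\sum_{j=1}^k(-1)^{\ip{\bz}{\ba_{ij}}}\,\one[\ip{\bz}{\bv_{ij}}=1].
\end{equation}

The summands of $W_i$ are independent, symmetric, lie in $\{0,\pm1\}$, and are nonzero with probability $1/2$.
Thus $\E[W_i^2]=1/(2k)$ and $\E[W_i^4]\le3/(4k^2)$. By H\"older's inequality,
$\E|W_i|\ge\E[W_i^2]^{3/2}/\E[W_i^4]^{1/2}\ge1/\sqrt{6k}$. For either fixed sign $\pm$, the variables
$\max(0,\pm W_i)$ are therefore independent, with mean at least $1/(5\sqrt k)$ and variance at most $1/(4k)$.
By Chebyshev's inequality, with probability at least $1-25/n$,
\begin{equation}\label{eq:walk}
\frac1n\sum_{i=1}^n\max(0,\pm W_i)\ge\frac1{10\sqrt k}.
\end{equation}

For $0\le t\le w$, let $f_t(\bq)=\sign\big(t+\frac12-\sum_{l\in T}\bq_l\big)$. Then
\[
c_{\bz}(f_t)=2^{1-w}\sum_{l=0}^t(-1)^l\binom wl=(-1)^t\,2^{1-w}\binom{w-1}{t}.
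\]
For $t^*=\lfloor(w-1)/2\rfloor$ this has magnitude at least $1/\sqrt{2w}$, and for $t=w$ it is zero.
Set $t_i=t^*$ if $(-1)^{t^*}W_i>0$, and $t_i=w$ otherwise. Let $h$ be the classifier that applies $f_{t_i}$ on group $i$.
By \eqref{eq:group}, $\cor_{\D}(h)\ge0$ always. When \eqref{eq:walk} holds for the sign $(-1)^{t^*}$,
\[
\cor_{\D}(h)\ge\frac{\theta^R}{10\sqrt{2Rk}},\qquad\text{and so}\qquad
\err^{\D}(h)\le\frac12-\frac{\theta^R}{30\sqrt{Rk}}.
\]

It remains to check that $h$ is a halfspace with a margin. Let $\bw\in\R^{2n}$ have entry $-1$ on $T$, entry $0$ on the
rest of the first $n$ coordinates, and entry $(t_i+\frac12)/N$ in coordinate $n+i$. Then
$\ip{\bw}{\bx}=\big(t_i+\frac12-\sum_{l\in T}\bq_l\big)/(2N)$, which has sign $h(\bx)$ and magnitude at least $1/(4N)$.
Also $\|\bw\|_2^2\le R+(R+\frac12)^2\le4R^2$. So every point of $X$ is at distance at least $1/(8RN)>\gamma$ from the
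hyperplane, and $\opt^{\D}_\gamma\le\err^{\D}(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(i) Apply Theorem~\ref{thm:cw} with $g=4c+2$. Replacing $R$ by $\min(R,n)$ and appending coordinates that are forced
to be zero, we may assume that $R\le n$ and $n\ge|\phi|$. Choose $\theta$ with $O(\log n)$ bits such that
$n^{-2}\le\theta^R\le n^{-1}$. Apply Lemma~\ref{lem:red} with $k=n^{2c}$ and $K=gR$.
Then $d/\gamma\le40n^{5/2}\le n^3$. The gap in the completeness case is at least $n^{-c-5/2}/30\ge8\eps$.
In the soundness case $r\ge g\log n=2\log(nk)$, and all correlations are at most $5S/n^{2c+1}=5n^{-c-5}\le\eps$.

(ii) Apply Lemma~\ref{lem:codes} with $\delta=\min(\zeta/20,c/2)$, and let $R=\lfloor n^\delta\rfloor$ and
$K=n^{1-\delta}$. Let $1-\theta$ be a power of two between $1/(4R)$ and $1/(2R)$. Then $\theta^R\ge1/2$ and
$r\ge n^{1-2\delta}/4$. The margin in Lemma~\ref{lem:red} satisfies $\sqrt{d}\le1/\gamma\le20n^{1/2+\delta}$.
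Let $k=\lfloor(480\eps)^{-2}/R\rfloor$. Since $\eps^{-2}\ge n^c$, we have $k=\Theta(1/(R\eps^2))$.
The gap in the completeness case is at least $1/(60\sqrt{Rk})\ge8\eps$. In the soundness case $r\ge2\log(nk)$, as
$k\le\poly(n)$, and all correlations are at most
\[
O\Big(\frac{R\eps^2}{n}\Big)\Big(1+\frac Sr\Big)
=O\big(\eps^2n^{\delta-1}\big)+O\big(\eps\,\gamma^{-4+\zeta}n^{-2+3\delta}\big)
=O\big(\eps\,n^{7\delta-\zeta/2}\big)\le\eps.
\]
In both parts $25/n\le0.01$ and $2^{-S}\le\eps$, as Definition~\ref{def:gap} requires.
\end{proof}

\subsection{Parities and Conjunctions}

The reduction also applies to two other basic classes. For conjunctions, whose agnostic learnability was first
studied in~\cite{KSS94}, NP-hardness was known when the hypothesis is a halfspace~\cite{FGRW12} or a function of
constantly many halfspaces~\cite{GS21}.

\begin{theorem}\label{thm:other}
Fix $C>0$ and $0<\zeta<1$. If NP $\ne$ RP, no $\poly(d,1/\eps)$-time $1$-agnostic learner for parities on $\{0,1\}^d$ has
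output length at most $d^C(1/\eps)^{1-\zeta}$. If W[1] is not contained in randomized FPT, the same holds for conjunctions.
\end{theorem}

\begin{proof}
Use the construction and parameters of Theorem~\ref{thm:gap}(i), with examples $(\bq,\be^i)\in\{0,1\}^{2n}$.
Soundness is unchanged. For completeness, let $U=\{i:W_i\le0\}$. Consider the parity of the coordinates in $T$ and the
coordinates $n+i$ for $i\in U$. By \eqref{eq:group} and \eqref{eq:walk}, with probability at least $1-25/n$ its
correlation is $\theta^w\frac1n\sum_i|W_i|\ge n^{-c-2}/10\ge16\eps$.

For conjunctions, we use that for every constant $g$ it is W[1]-hard under randomized reductions, with parameter $R$, to
distinguish $\dist(\bH)\le R$ from $\dist(\bH)>gR$~\cite{BBE21}. We may assume that $R\le\log n$, since otherwise
exhaustive search takes FPT time. Consider the conjunction that outputs $1$ exactly when the same coordinates are all
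zero. It is constant on the groups in $U$ and equals $f_0$ on the others, and $c_{\bz}(f_0)=2^{1-w}\ge1/n$. So under
\eqref{eq:walk} its correlation is at least $n^{-c-3}/10\ge16\eps$.
In both cases we finish as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Hardness of $\alpha$-Agnostic Learning with Arbitrary Hypotheses}\label{sec:alpha}

\begin{theorem}\label{thm:alpha-red}
Fix constants $a,\zeta>0$ with $a+\zeta<1$. There is a randomized polynomial-time algorithm that maps $\phi$ to a
distribution $\D$ on $\Z^d\times\{\pm1\}$ whose coordinates have at most $d^\zeta$ bits, where $d\ge|\phi|$ depends only on
$\phi$, such that:
\begin{itemize}
\item (Completeness) If $\phi$ is satisfiable, then with probability $1-o(1)$ there is $\bw\in\Z^d$, with entries of at
most $d^\zeta$ bits, such that $\pr_{(\bx,y)\sim\D}[y\ip{\bw}{\bx}<1]\le d^{-a}$.
\item (Soundness) If $\phi$ is unsatisfiable and $\cF$ is any family of at most $2^S$ functions $\Z^d\to[-1,1]$, where
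$S=2d^{2-a-\zeta}$, then with probability $1-o(1)$ every $h\in\cF$ has $|\cor_{\D}(h)|\le d^{-\zeta/2}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Decreasing $\zeta$ only strengthens the statement, so assume that $a+\zeta<1$. Apply Theorem~\ref{thm:alpha-red} with
$a+\zeta/2$ and $\zeta/2$ in place of $a$ and $\zeta$, and run the learner on $\D$. If $\phi$ is satisfiable, then with
probability $0.9-o(1)$ its hypothesis has error at most $O(d^{-\zeta/2})+0.1\le0.2$. Otherwise the error is $1/2-o(1)$
with probability $1-o(1)$. Sampling distinguishes the two cases, so NP $=$ RP.
\end{proof}

To isolate the low frequencies we use the de la Vall\'ee Poussin kernel. For a function $f$ on $\Z_P$, write
$\Delta f(t)=f(t+1)-f(t-1)$ and $\hat f(l)=\sum_tf(t)e^{2\pi\mathrm{i}lt/P}$.

\begin{claim}\label{clm:kernel}
For positive integers $M,P$ with $4M<P$, there is $\omega:\Z_P\to\R$ such that $0\le\hat\omega\le1$,
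$\hat\omega(l)=1$ for $|l|\le M$, and $\|\Delta\omega\|_1\le54M/P$.
\end{claim}

\begin{proof}
Let $D_M(t)=\sum_{|j|\le M}e^{2\pi\mathrm{i}jt/P}$ and $\omega=D_MD_{2M}/(P(2M+1))$. Then $\hat\omega(l)$ is the fraction of
$j\in\{-M,\dots,M\}$ for which $j+l$ is congruent to an element of $\{-2M,\dots,2M\}$. This gives the first two
properties. For $J\in\{M,2M\}$, Parseval's identity gives $\|D_J\|_2^2=P(2J+1)$ and
$\|\Delta D_J\|_2\le(4\pi J/P)\|D_J\|_2$. By the product rule for differences and the Cauchy--Schwarz inequality,
\[
\|\Delta\omega\|_1\le\frac{12\pi M}{P}\cdot\frac{\|D_M\|_2\|D_{2M}\|_2}{P(2M+1)}
\le\frac{12\sqrt2\,\pi M}{P}\le\frac{54M}{P}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha-red}]
Apply Lemma~\ref{lem:codes} with $\delta=\zeta/10$ to obtain $\bH\in\Z^{m\times n}$ and $B$. Note that $B\ge n^3$.
Let $d=2n$, $A=B^3$ and $P=B^7$. Let $\rho$ be a power of two with $d^{-a}n^{-\delta}/2\le\rho\le d^{-a}n^{-\delta}$, and let
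$U$ be uniform on $\{0,\dots,A-1\}$.

The reduction chooses $\bv\in[n]^n$ and $\ba_1,\dots,\ba_n\in\{0,\dots,P-1\}^n$ independently and uniformly.
To sample from $\D$:
\begin{enumerate}
\item Draw $y\in\{\pm1\}$ uniformly. Draw $\bu\in\Z^m$, each coordinate being a sum of $n$ copies of $U$.
Draw $\bn\in\Z^n$, each coordinate being a copy of $U$ with probability $\rho$ and zero otherwise.
All these choices are independent.
\item Let $\bp=y\bv+\bH^T\bu+\bn$.
\item Draw $i\in[n]$ uniformly, and let $\bq\in\{0,\dots,P-1\}^n$ be $\bp+\ba_i$ reduced modulo $P$.
\item Output $\bx=(\bq,\be^i)$ with label $y$.
\end{enumerate}

\paragraph{Completeness.}
We always have $\|\bp\|_\infty\le n+mBnA+A\le B^6$. With probability at least $1-2n^2/B$, all coordinates of all the
$\ba_i$ lie in $[B^6,P-1-B^6]$, and then $\bq=\bp+\ba_i$ over the integers. Let $\bz$ be the integer vector from
Lemma~\ref{lem:codes}. With probability at least $1-1/n$ we have $\ip{\bz}{\bv}\ne0$, and after possibly negating $\bz$
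we have $\ip{\bz}{\bv}\ge1$. Let $\bw=(\bz,-\ip{\bz}{\ba_1},\dots,-\ip{\bz}{\ba_n})$. Since $\bH\bz=0$,
\[
\ip{\bw}{\bx}=\ip{\bz}{\bp}=y\ip{\bz}{\bv}+\ip{\bz}{\bn}.
\]
The last term is nonzero with probability at most $\rho|\bz|\le d^{-a}$. All entries of $\bw$ and $\bx$ have magnitude at
most $B^9$, so they have at most $d^\zeta$ bits.

\paragraph{Soundness.}
Fix $\bv$, and let $\cE$ be the distribution of $(\bp\bmod P,\,y)$ on $\Z_P^n\times\{\pm1\}$. We claim that $\cE$ is
$(r,27/B)$-flat for $r=\rho n^{1-\delta}/2$.

Let $\mu$ be the distribution of $\bH^T\bu+\bn$ modulo $P$, so that $\nu=\frac12(\one_{\bv}-\one_{-\bv})*\mu$, where
$\one_{\bv}$ is the point mass at $\bv$. The characters are $\chi_{\bs}(\bp)=e^{2\pi\mathrm{i}\ip{\bs}{\bp}}$ for
$\bs\in(P^{-1}\Z)^n$. With $\psi(t)=\E[e^{2\pi\mathrm{i}tU}]$,
\[
\hat\mu(\chi_{\bs})=\prod_{j=1}^m\psi\big((\bH\bs)_j\big)^n\ \prod_{l=1}^n\big(1-\rho+\rho\,\psi(\bs_l)\big).
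\]
If $\tn{t}>1/A$, then $|\psi(t)|\le1/(2A\tn{t})\le1/2$. There are three cases.
\begin{itemize}
\item Some $j$ has $\tn{(\bH\bs)_j}>1/A$. Then $|\hat\mu(\chi_{\bs})|\le2^{-n}\le2^{-r}$.
\item At least $n^{1-\delta}$ indices $l$ have $\tn{\bs_l}>1/A$. Then
$|\hat\mu(\chi_{\bs})|\le(1-\rho/2)^{n^{1-\delta}}\le2^{-r}$.
\item Neither holds. Then Lemma~\ref{lem:codes} gives $\tn{\bs_l}\le B/A$ for all $l$, and hence
$\tn{\ip{\bs}{\bv}}\le n^2B/A\le1/B$.
\end{itemize}

Take $\omega$ from Claim~\ref{clm:kernel} with $M=P/B$, and let $\omega_{\bv}=\sum_{t\in\Z_P}\omega(t)\one_{t\bv}$.
Put $\nu_0=\nu*\omega_{\bv}$ and $\nu_1=\nu-\nu_0$. Convolution with $\mu$ does not increase the $\ell_1$-norm, so
$\|\nu_0\|_1\le\frac12\|\Delta\omega\|_1\le27/B$. Moreover,
\[
|\hat\nu_1(\chi_{\bs})|\le|\hat\mu(\chi_{\bs})|\cdot\big(1-\hat\omega(P\ip{\bs}{\bv})\big).
\]
This is at most $2^{-r}$ in the first two cases and zero in the third, which proves the claim.

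We have $r\ge d^{-a}n^{1-2\delta}/4=n^{\Omega(1)}$, so $n\le2^{r/2}$. By Lemma~\ref{lem:translates} with $L=n$,
with probability at least $1-2^{-S}$ every $h\in\cF$ has
\[
|\cor_{\D}(h)|\le\frac{27}{B}+\frac{1+4S/r}{n}=O\big(n^{2\delta-\zeta}\big)\le d^{-\zeta/2}.\qedhere
\]
\end{proof}

\section{Unbounded Evaluators and Proof of Theorem~\ref{thm:tight}}

If the evaluator is inefficient, we cannot test a hypothesis by running it. Instead we measure how much the output
string reveals about the label of a new example.

\begin{theorem}[\cite{BDRV19}]\label{thm:sd}
There is a constant-round interactive proof for the value of the total variation distance between the output
distributions of two given circuits, up to any inverse-polynomial additive error.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We start with the lower bounds. Suppose that a learner violates the bound on the output length in
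Theorem~\ref{thm:main} or~\ref{thm:margin}, and take the $S$-gap reduction from the proof of that theorem.
Consider the following polynomial-time experiment: run the reduction on $\phi$ to obtain $\D$, run the learner on $\D$ to
obtain $\sigma$, and draw a new sample $(\bx,y)\sim\D$. Let $\tau_\phi$ be the total variation distance between
$(\sigma,\bx,y)$ and $(\sigma,\bx,-y)$. Then
\[
\tau_\phi=\max_f\ \E[\,y\,f(\sigma,\bx)\,],
\]
where $f$ ranges over all functions into $[-1,1]$.

If $\phi$ is satisfiable, take $f(\sigma,\bx)=h_\sigma(\bx)$. Its expected error is at most
$\E[\opt^{\D}_\gamma]+2\eps\le1/2-5\eps$, so $\tau_\phi\ge10\eps$. If $\phi$ is unsatisfiable, fix a maximizer $f$.
It depends only on $\phi$, and the functions $f(\sigma,\cdot)$ form a family of size at most $2^S$. By soundness,
$\tau_\phi\le2\eps$. For Theorem~\ref{thm:alpha}, the same experiment with its reduction gives $\tau_\phi\ge0.4-o(1)$ and
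$\tau_\phi=o(1)$ in the two cases. By Theorem~\ref{thm:sd}, unsatisfiability has a constant-round interactive proof.
Hence coNP $\subseteq$ AM~\cite{GS86}, and the polynomial hierarchy collapses~\cite{BHZ87}.

The upper bounds use the folklore device of leaving all the work to the evaluator (see~\cite{KV94}).
For $\gamma$-margin halfspaces, the learner draws $O(\log(2/\eps)/(\gamma\eps)^2)$ samples, rounds each to within Euclidean
distance $\gamma/4$ using $O(d\log(2d/\gamma))$ bits, and outputs them. The evaluator uses a vector $\bw\in\B_d$ that
minimizes the fraction of rounded samples with $y\ip{\bw}{\bx}\le\gamma/2$. Let $\bw^*$ attain $\opt^{\D}_\gamma$.
On the original samples, the $\gamma/4$-margin error of $\bw$ is at most the $\gamma$-margin error of $\bw^*$.
Hoeffding's inequality and the margin bound of~\cite{BM02} show that $\sign\ip{\bw}{\bx}$ has error at most
$\opt^{\D}_\gamma+\eps$ with probability $1-\eps$. For general halfspaces, the learner outputs
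$O((d+\log(1/\eps))/\eps^2)$ samples and the evaluator minimizes the empirical error. This succeeds by the VC inequality.
\end{proof}

\section{Conclusions and Open Problems}

The NP-hardness of agnostically learning halfspaces with a margin does not depend on the form of the hypothesis.
It holds for every representation whose size is polynomial in $d/\gamma$ and grows more slowly than $1/\eps$ by a
fixed power. Several questions remain. The right exponent of $1/\eps$ lies between $1$ and $2$. Our instances for
$\alpha>1$ have a superpolynomially small margin, and we do not know whether Theorem~\ref{thm:main} or
Theorem~\ref{thm:margin} holds for $\alpha=1.01$. It would also be good to base the result for conjunctions on
NP $\ne$ RP. The main problem is whether the running time of the evaluator can be used to go past the size of the
training set, and so to prove that fully improper learning is NP-hard.

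\end{document}
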